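# Seeding Adoption: The Exact Value of a Small Subsidy When Models Improve with Use

Claude

*Autonomous unpublished manuscript*

## Abstract

When hosted models improve with use, myopic users keep choosing the model that started ahead, and better models are never trained. A recent remedy publishes quality estimates and compensates users for every detour. We show that a platform that publishes only a recommendation needs almost no money. We study rising rested bandits with known initial qualities, a unique initial leader, and a common prior over saturating curves that improve from the first use. Users are Bayesian and do not see the history. The platform commits to a mechanism with total expected subsidy $\varepsilon$.

For every such prior, correlated or not, we determine the limiting optimal per-round Bayesian regret when $\varepsilon=e^{-\kappa T}$. Model $i$ effectively becomes available after $\log(1/\varepsilon)/\lambda_i$ rounds, for an adoption rate $\lambda_i$ that we characterize. For independent priors, $\lambda_i$ is the discount rate at which the model's Gittins index crosses the leader's lowest possible plateau. When curves saturate at rate $n^{-1/2}$ or faster, we also prove regret $\widetilde O(\sqrt{KT\log(T/\varepsilon)})$ uniformly over priors. Under Gaussian noise this is minimax optimal, up to logarithms of $K$ and $T$, for $e^{-T/K}\le\varepsilon\le T^{-C}$ with $C$ a constant.

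## 1 Introduction

A platform that hosts several large language models can adapt each of them on the interactions it receives. Usage then determines quality. A user wants the best answer now, so the model that starts ahead receives all the traffic, even if a rival would overtake it after some training.

Anonymous (2026) formulate this problem as a rising bandit with myopic users. For a library of saturation curves, their GAP-UCB algorithm has regret $\widetilde O(\sqrt{KT}+K^aT^{1-a})$ under direct control, where $a$ is the slowest saturation exponent. Their iGAP-UCB mechanism publishes estimates, charges each user a fee of up to $p$, and uses the proceeds to pay users to follow GAP-UCB. Its regret bound is larger by a factor $1+1/p$. This leaves a basic question open: how much money does regulation need if the platform can also choose what to publish?

Two difficulties arise. First, persuasion alone cannot help. An unused challenger is worse than the incumbent with certainty, so it is unexplorable in the sense of incentivized exploration (Mansour et al., 2015; Sellke & Slivkins, 2021). Second, a challenger must be trained as well as evaluated. Its early users lose utility, while its rivals keep improving.

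We show that money and persuasion are strong complements. With a tiny probability, the platform pays to train a challenger. A later user who is told to choose that challenger cannot tell whether it has already been trained. Her expected gain in the trained case covers her expected loss in the untrained case, so the probability of training can grow exponentially at almost no further cost. Our contributions, all under Assumption 2.1, are as follows.

- In Section 2, we show that lock-in is permanent without a subsidy. If the platform publishes its posterior estimates, a subsidy $\varepsilon$ breaks lock-in with probability only $O(\varepsilon)$.
- In Section 3, we characterize the optimal exponential adoption rate of every model under every prior, and obtain the exact limiting regret for exponentially small subsidies. For independent priors, the rate is given by the Gittins index.
- In Section 4, we prove Bayesian regret $\widetilde O((K\log(T/\varepsilon))^aT^{1-a})$ for $a\le1/2$, uniformly over priors. A *total* expected subsidy of $1/T$ therefore recovers the order of GAP-UCB's full-control bound. For Gaussian noise and $e^{-T/K}\le\varepsilon\le T^{-C}$, our lower bounds match in $T$ and $\log(1/\varepsilon)$, and also in $K$ when $a=1/2$.

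These guarantees differ in kind from those of iGAP-UCB, which needs no prior and balances its budget on every sample path. Ours use a known prior and commitment, and bound the subsidy in expectation. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 Problem Formulation

### 2.1 System Model

There are $K\ge2$ models and rounds $t=0,\dots,T-1$. Learning curves $r_1,\dots,r_K$ are drawn once from a joint prior. Let $I_t$ be the model selected in round $t$, and let $N_{i,t}$ count the selections of $i$ before round $t$. The current quality of model $i$ is
$$q_{i,t}:=r_i(N_{i,t}).$$
At the $(n+1)$-th selection of $i$, the platform observes $y_{i,n}=r_i(n)+\eta_{i,n}$. The noise terms are i.i.d., centered, $\sigma$-sub-Gaussian, and independent of the curves. A *policy* is a randomized rule that selects $I_t$ from past observations, without regard to incentives.

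### 2.2 Dynamic Reward Model

Write $\theta_i:=\lim_n r_i(n)$ for the plateau of model $i$. Let $\theta_A:=\max_{i\in A}\theta_i$ and $\theta^*:=\theta_{[K]}$.

**Assumption 2.1.** There are constants $\gamma,B>0$ and $a\in(0,1/2]$ such that, almost surely, every $r_i$ is nondecreasing with values in $[0,1]$, and:

1. the baselines $\mu_i:=r_i(0)$ are deterministic, and $d:=\mu_1-\max_{i\ge2}\mu_i>0$;
2. $r_i(1)-r_i(0)\ge\gamma$;
3. $\theta_i-r_i(n)\le B(n+1)^{-a}$ for all $n$.

This assumption holds throughout. We call model 1 the *incumbent* and the others *challengers*. Neither concavity nor independence is required. The setting of Anonymous (2026) has known baselines and an exponential–polynomial–hyperbolic library. It satisfies the assumption with $a=\min\{1/2,a_{\rm poly,min}\}$ whenever the largest baseline is unique, where $a_{\rm poly,min}$ is the smallest polynomial exponent in the library.

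### 2.3 Platform Regret and Myopic User Choice

**User decision rule.** The platform commits to a randomized *mechanism*. In each round it sends a message and offers payments $x_t(i)\ge0$, both based on the history. The user knows the prior, the noise law, the mechanism and $t$. She sees only her message and offers, and maximizes her posterior expectation of $q_{i,t}+x_t(i)$. Ties favor the recommended model. The *subsidy* is $\mathbb E\sum_t x_t(I_t)$.

**Platform objective.** Let $R^*(T,\varepsilon)$ be the infimum, over mechanisms with subsidy at most $\varepsilon$, of the Bayesian regret
$$\mathbb E\Big[\max_i\sum_{n<T}r_i(n)-\sum_{t<T}q_{I_t,t}\Big].$$
The expected benchmark lies between $T\,\mathbb E\theta^*-2BT^{1-a}$ and $T\,\mathbb E\theta^*$.

For a policy, define the surplus of recommendation $i$ over the alternative $j$ by
$$D_t(i,j):=\mathbb E\big[(q_{i,t}-q_{j,t})\mathbf 1\{I_t=i\}\big].$$
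The standard revelation principle takes the following form.

**Lemma 2.2.** *The least subsidy that implements a policy is $\sum_{t<T}\sum_i\max_j(-D_t(i,j))$. It is attained by recommending $I_t$ and, when $I_t=i$, offering $\max_j(-D_t(i,j))/\Pr(I_t=i)\in[0,1]$ for that model only.*

Our mechanisms use these payments, so we describe only their recommendations. A recommendation is *greedy* if it maximizes the platform's posterior mean of $q_{i,t}$. On any event known to the platform, greedy recommendations contribute a nonnegative amount to every $D_t(i,j)$. They never select an unused challenger.

Let $\tau_i$ be the first round in which $i$ is selected ($\infty$ if none), and let $\tau:=\min_{i\ge2}\tau_i$.

**Proposition 2.3 (Lock-In).** *Consider a mechanism with subsidy at most $\varepsilon$.*

1. *For every $n$, $\Pr(\tau<n)\le\varepsilon(1+1/d)^n$. In particular, no challenger is ever used if $\varepsilon=0$.*
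2. *If every message includes the platform's posterior means of the current qualities, then $\Pr(\tau<T)\le\varepsilon/d$.*

## 3 Optimal Adoption Rates: SEED

We first fix the prior and let the subsidy be exponentially small in $T$.

### 3.1 Main Ideas

Suppose the platform secretly launches a policy at a random time, with launch probabilities that grow by a factor $1/\beta$ per round. A user then gives weight proportional to $\beta^u$ to the event that the launch occurred $u$ rounds ago. Her incentive constraint becomes a discounted sum along the policy. Almost all launches are late, so the incumbent should be valued at its plateau.

Accordingly, set $\bar q_{1,t}:=\theta_1$ and $\bar q_{j,t}:=q_{j,t}$ for $j\ge2$. For an infinite-horizon policy $\pi$, a challenger $i$ and $\beta\in(0,1)$, define
$$\bar D_t(i,j):=\mathbb E\big[(q_{i,t}-\bar q_{j,t})\mathbf 1\{I_t=i\}\big],\qquad V^\pi_\beta(i,j):=\sum_{t\ge0}\beta^t\bar D_t(i,j).$$

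**Definition 3.1 (Adoption Rate).** A policy is *$\beta$-viable* if $V^\pi_\beta(i,j)\ge0$ for all $i\ge2$ and all $j$. The adoption rate of challenger $i$ is
$$\lambda_i:=\sup\{\lambda>0:\text{some }e^{-\lambda}\text{-viable policy selects }i\text{ with positive probability}\}.$$
We set $\sup\emptyset:=0$ and $\lambda_1:=\infty$.

Lemma C.1 shows that $\lambda_i\le\log(1+1/d)$ for every challenger, and that $\lambda_i>0$ whenever $\Pr(\theta_i>\theta_1)>0$.

It is less clear that no other mechanism can be faster. A general mechanism may grow different challengers at different speeds and use one to learn about another. We prove that any mechanism that adopts a challenger too quickly can be converted into a viable policy. The conversion deletes rarely used challengers and then freezes the recommendation at a random time. Because curves rise, freezing creates enough surplus to replace the subsidy.

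### 3.2 The SEED Mechanism

Fix $\kappa>0$ and $\xi\in(0,1/3)$, and let $J:=\{i\ge2:\lambda_i>0\}$. For each $i\in J$, choose a $\beta_i$-viable *pilot* policy $\pi_i$ that selects $i$ with positive probability, where $\log(1/\beta_i)\ge\lambda_i/(1+\xi)$. Set
$$t_i:=\Big\lceil\frac{(1+\xi)^2\kappa T}{\lambda_i}\Big\rceil,\qquad \psi:=\frac{\xi d}{K},\qquad v_i:=\frac{\gamma\psi(1-\beta_i)}2\,\mathbb E_{\pi_i}\beta_i^{\tau_i}>0.$$

**Algorithm 1 (SEED).** Secretly draw one of the following roles and keep it throughout.

- **Reserve**, with probability $\xi$. Always recommend model 1.
- **Pilot $(i,s)$**, for $i\in J$ and $0\le s\le t_i$, with probability $\psi(1-\beta_i)\beta_i^{t_i-s}$. Recommend model 1 before round $s$. Run $\pi_i$ in rounds $s,\dots,t_i$, handing it the stored observation $y_{1,n}$ at its $(n+1)$-th selection of model 1. After round $t_i$, repeat the last recommendation forever.
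- **Main**, with the remaining probability. In round $t$, use fresh randomness to recommend each $i\in J$ having $t_i<t$ with probability $v_i$. Otherwise recommend greedily.

### 3.3 Regret Analysis

**Theorem 3.2 (Exact Value of a Small Subsidy).** *Fix any prior satisfying Assumption 2.1.*

*(a) For every challenger $i$ and every $\lambda>\lambda_i$, there is a constant $C$, independent of $t$, $T$ and $\varepsilon$, such that every mechanism with subsidy at most $\varepsilon$ satisfies*
$$\Pr(\tau_i\le t)\le C\varepsilon e^{\lambda t}.$$

*(b) For every $\kappa>0$,*
$$\lim_{T\to\infty}\frac{R^*(T,e^{-\kappa T})}{T}=\int_0^1\mathbb E\Big[\theta^*-\max\{\theta_i:\lambda_ix>\kappa\}\Big]\,dx.$$
*SEED approaches this limit as $\xi\to0$.*

To first order, the platform does as well as a controller who knows all curves but may use model $i$ only after round $\log(1/\varepsilon)/\lambda_i$. For two models and $\kappa\le\lambda_2$, this gives
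$$R^*=(1+o(1))\,\frac{\mathbb E(\theta_2-\theta_1)_+}{\lambda_2}\,\log(1/\varepsilon).$$

For independent priors, each rate reduces to a one-model stopping problem. The Gittins index (Gittins, 1979) of model $i$ is
$$\nu_i(\beta):=\sup_{\varsigma\ge1}\frac{\mathbb E\sum_{n<\varsigma}\beta^nr_i(n)}{\mathbb E\sum_{n<\varsigma}\beta^n}.$$
Here $\varsigma$ may be infinite, and $\{\varsigma>n\}$ is determined by $y_{i,0},\dots,y_{i,n-1}$.

**Theorem 3.3 (Index Formula).** *Suppose also that the curves are independent, and let $h:=\operatorname{ess\,inf}\theta_1$. Then every challenger satisfies*
$$\lambda_i=\sup\{\lambda>0:\nu_i(e^{-\lambda})>h\}.$$

The adoption rate is thus the internal rate of return of training the challenger, with the option of abandoning it. For a known curve, $\nu_i(\beta)=(1-\beta)\sum_n\beta^nr_i(n)$. In particular, a known curve $\mu_i+c(1-e^{-\alpha n})$ with plateau $\theta_i>h$ has
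$$\lambda_i=\log\Big(1+(1-e^{-\alpha})\frac{\theta_i-h}{h-\mu_i}\Big).$$

**Remark 3.4 (Correlation Matters).** Let observations be noiseless, and let each curve reach its plateau after one selection. Take $\mu=(0.4,0.1,0.1)$ and $\theta_1=0.5$. Let $(\theta_2,\theta_3)$ equal $(0.7,1)$ with probability $p\in(0,1/3]$, and $(0.8,0.2)$ otherwise.

Without model 2, Theorem 3.3 gives $\lambda_3\le\log(1+5p/4)$. With model 2, consider selecting it twice and then keeping the model with the best plateau. This policy is $2/3$-viable, since $V(3,1)\ge V(3,2)=0$ and $V(2,3)\ge V(2,1)\ge-0.4+0.6(1-p)\ge0$. Hence $\lambda_3\ge\log(3/2)$, however small $p$ is.

## 4 Guarantees Uniform over Priors: mSEED

### 4.1 Why a Second Mechanism Is Used

The error terms in Theorem 3.2 depend on the prior. A uniform bound must handle gaps that shrink with $T$. It must also handle nearly identical models, which erase each other's surplus once both are trained.

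Our multiscale mechanism, mSEED, therefore admits models in stages. At each accuracy level, every newly admitted model must have a sufficient expected winning margin. Let $H_K:=\sum_{k\le K}1/k$.

**Lemma 4.1 (Portfolio Selection).** *For every $\delta>0$ and every set $A'\ni1$, there is a set $A\supseteq A'$ such that $\mathbb E(\theta^*-\theta_A)\le(2+5H_K)\delta$ and*
$$\mathbb E(\theta_i-\theta_{A\setminus\{i\}}-5\delta)_+\ge2\delta/K\qquad\text{for all }i\in A\setminus A'.\tag{1}$$

Later entrants can still erase the surplus of earlier ones. To preserve it, the platform secretly postpones later stages with a small probability.

### 4.2 Mechanism Design

For $T\ge2$ and $\varepsilon\in(0,1]$, set
$$S:=\lceil\log_2T\rceil,\qquad W:=1+3B+3\sigma\sqrt{\log(2KT)},\qquad Q:=15+5H_K,$$
$$M:=\lceil QW(S+1)/\gamma\rceil,\qquad \Lambda:=\lceil\log_2(ST/\varepsilon)\rceil.$$
Let $w(k):=W(k+1)^{-a}$ and $\delta_s:=W2^{-as}$. Let $A_0:=\{1\}$, and obtain $A_s$ from $A_{s-1}$ by Lemma 4.1 with $\delta=\delta_s$. Write $\hat\theta_i(k)$ for the mean of the first $k$ observations of model $i$.

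A *stage-$s$ audit* is successive elimination (Even-Dar et al., 2006) on a fixed timetable. It has $2^s$ sweeps of $K$ rounds, and the initial survivors are the models in $A_s$. The $i$-th round of a sweep recommends $i$ if it survives, and is greedy otherwise. After sweep $k$, a survivor is dropped if its $\hat\theta(k)$ is more than $3w(k)$ below the largest among survivors.

**Algorithm 2 (mSEED).** Recommend model 1 in round 0. Secretly draw $Z$ uniformly from $\{0,\dots,S\}$ and $U$ uniformly from $[0,1]$. Run stages $s=1,\dots,S$ until the horizon is reached. Stage $s$ consists of blocks $0,\dots,\Lambda$, each of $(M+1)K2^s$ rounds. All draws are independent.

1. Secretly draw a block, choosing block 0 with probability $p_0:=2^{-\Lambda}$ and block $\ell\ge1$ with probability $p_\ell:=2^{\ell-1-\Lambda}$. Draw an offset uniformly from $\{0,\dots,MK2^s-1\}$.
2. If $s>Z$ and $U\le\delta_s/\delta_Z$, skip the audit. Otherwise run one stage-$s$ audit, starting at that offset in that block.
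3. Recommend greedily in all other rounds.

### 4.3 Regret Guarantee

**Theorem 4.2 (Regret of mSEED).** *Let $T\ge2$ and $\varepsilon\in(0,1]$. For every prior satisfying Assumption 2.1, mSEED has subsidy at most $\varepsilon$, and with probability at least $1-\varepsilon/T$ it makes no payment at all. Its Bayesian regret is at most*
$$1+8QW\big(2(M+1)(\Lambda+1)K\big)^aT^{1-a}=\widetilde O\Big(\big(K\log(T/\varepsilon)\big)^aT^{1-a}\Big).$$
*The notation $\widetilde O$ hides only powers of $\log(KT)$ and constants depending on $B,\gamma,\sigma$.*

The dependence on $\log(1/\varepsilon)$ is necessary even for the parametric curves of Anonymous (2026).

**Theorem 4.3 (Lower Bounds).** *Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Fix $0<c_1<c_2<1$, $\alpha>0$ and $a\in(0,1/2]$. There are $C,c_0>0$, depending only on these constants, such that the following hold whenever $T\ge C$ and $C\log T\le\log(1/\varepsilon)\le T/K$.*

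1. *Some independent prior on curves $\mu_i+c(1-e^{-\alpha n})$ with $c\in[c_1,c_2]$ has*
$$R^*(T,\varepsilon)\ge c_0\sqrt{KT\log(1/\varepsilon)}.$$
2. *If the curve $\mu_i+c_2(1-(n+1)^{-a})$ is also allowed, some instance with known curves has*
$$R^*(T,\varepsilon)\ge c_0T^{1-a}\log^a(1/\varepsilon).$$

In this range, consider a library that contains such an exponential family and saturates at rate $n^{-1/2}$ or faster. Its worst-case optimal regret, over baselines and priors, is $\widetilde\Theta(\sqrt{KT\log(1/\varepsilon)})$. For slower polynomial saturation, our bounds leave a gap of at most $K^a$, apart from logarithms.

## 5 Conclusion

In our Bayesian model of rising bandits with myopic users, money is needed to start adoption, and undisclosed training can sustain it. We characterized the best adoption rate under every admissible prior and identified it with a Gittins threshold under independence. For fast saturation and small subsidies, we also determined the minimax tradeoff between subsidy and regret up to logarithms. The mechanisms use exact posteriors, and we make no claim of computational efficiency. Prior-free mechanisms and public leakage of the history remain open.

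## A Related Work

**Rising bandits.** Heidari et al. (2016), Metelli et al. (2022) and Fiandri et al. (2024) study improving arms under direct control. Cella et al. (2021) and Amichay & Mansour (2025) treat parametric curves. Anonymous (2026) add myopic users and payments. Lock-in under increasing returns goes back to Arthur (1989).

**Incentivized exploration.** Hiding exploration among good recommendations is due to Kremer et al. (2014), Mansour et al. (2015) and Che & Hörner (2018). The compounding of exploration probabilities also comes from this literature, and our doubling blocks follow the exponential exploration of Sellke & Slivkins (2021). They give polynomially related upper and lower bounds on sample complexity for stationary, independent, explorable arms. Cohen & Mansour (2019) compute maximal exploration rates in a special model with fixed rewards. Frazier et al. (2014) and Wang & Huang (2018) use payments with a public history. Here arms rise, priors may be correlated, and no challenger is explorable without money.

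**Dynamic persuasion and growth.** Ramalingam et al. (2026) obtain approximate incentive compatibility for users who are unsure of their arrival time. Viability resembles their weighted constraints, although our users know $t$ and the weights come from the secret launch time. Iyer et al. (2023) optimize long-run persuasion with a hidden, action-dependent state. Their unichain assumption excludes permanent lock-in. Equating a growth rate with an interest rate echoes von Neumann (1945). Tannira & Bettencourt (2026) relate the Gittins index to a rate of return for a single decision maker.

## B Proofs for Section 2

**Proof of Lemma 2.2.** When the user chooses $i$, her posterior mean of $q_{j,t}-q_{i,t}$ is at most $x_t(i)-x_t(j)\le x_t(i)$. Hence $-D_t(i,j)\le\mathbb E[x_t(i)\mathbf 1\{I_t=i\}]$ for every $j$. Conversely, the stated offer depends only on $(t,i)$, so it reveals nothing beyond the recommendation. It makes that recommendation a best response. ∎

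**Proof of Proposition 2.3.** Let $u_t:=\Pr(\tau<t)$. The difference $q_{1,t}-q_{I_t,t}$ is zero if $\tau>t$, at least $d$ if $\tau=t$, and at least $-1$ otherwise. Its expectation is at most $\varepsilon$ by Lemma 2.2. Thus $d(u_{t+1}-u_t)-u_t\le\varepsilon$, that is,
$$u_{t+1}+\varepsilon\le(1+1/d)(u_t+\varepsilon).$$
Since $u_0=0$, part 1 follows.

For part 2, challenger $i$ is unused exactly when its posterior mean equals $\mu_i$. The user in round $\tau$ therefore knows that all challengers are unused, and must be paid at least $d$. ∎

## C Proofs for Section 3

We repeatedly use that $\hat\theta_i(n)$, the mean of the first $n$ observations of $i$, converges to $\theta_i$ in $L^2$.

### C.1 Two Lemmas

**Lemma C.1.** *Every challenger has $\lambda_i\le\log(1+1/d)$. If $\Pr(\theta_i>\theta_1)>0$, then $\lambda_i>0$.*

*Proof.* A $\beta$-viable policy satisfies
$$0\le\sum_{j\ge2}V_\beta(j,1)\le\Big(-d+\frac\beta{1-\beta}\Big)\mathbb E\beta^\tau.$$
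If it selects a challenger with positive probability, this forces $1/\beta\le1+1/d$.

For the second claim, select models 1 and $i$ for $n$ rounds each. Then keep $i$ on the event $F=\{\hat\theta_i(n)>\hat\theta_1(n)\}$, and keep 1 otherwise. The quantity $e_n:=\mathbb E[(r_i(n)-\theta_1)\mathbf 1_F]$ tends to $\mathbb E(\theta_i-\theta_1)_+>0$. Fix $n$ with $e_n>0$. Then $V_\beta(i,1)\ge-n+e_n\beta^{2n}/(1-\beta)$, which is positive for $\beta$ near 1. The remaining constraints follow because unused challengers have quality below $\theta_1$. ∎

**Lemma C.2 (Freezing).** *Let $0<\beta<\beta'<1$ and $g:=\gamma(\beta'-\beta)/(1-\beta)$. Draw an independent $G$ with $\Pr(G\ge t)=(\beta/\beta')^t$. Let $\pi'$ follow $\pi$ through round $G$ and then repeat $I_G$ forever. For every challenger $i$ and every $j\ne i$,*
$$V^{\pi'}_{\beta'}(i,j)\ge\frac{1-\beta}{1-\beta'}\Big(V^\pi_\beta(i,j)+g\,\mathbb E_\pi\beta^{\tau_i}\Big).$$

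*Proof.* Rounds up to $G$ contribute exactly $V^\pi_\beta(i,j)$. Suppose $G=t$ and $I_t=i$. In all later rounds $\bar q_j$ is unchanged, while $q_i$ is at least $q_{i,t}+\gamma\mathbf 1\{\tau_i=t\}$. These rounds have total weight
$$\Pr(G=t)\sum_{u>t}(\beta')^u=\chi\beta^t,\qquad\chi:=\frac{\beta'-\beta}{1-\beta'}.$$
The total is therefore at least $(1+\chi)V^\pi_\beta(i,j)+\chi\gamma\,\mathbb E_\pi\beta^{\tau_i}$, which is the stated bound. ∎

### C.2 Proof of Theorem 3.2(a)

Let $\beta:=e^{-\lambda}$. Choose $\beta'\in(\beta,1)$ with $\log(1/\beta')>\lambda_i$, and let $g$ be as in Lemma C.2. Fix $n$ with $B(n+1)^{-a}\le g(1-\beta)/2$.

Let $\pi$ be the policy induced by the mechanism, continued with model 1 after the horizon. Put $m_j:=\mathbb E_\pi\beta^{\tau_j}$. Since $\Pr(\tau_i\le t)\le m_ie^{\lambda t}$, it suffices to prove $m_i\le C\varepsilon$.

*Step 1: approximate viability.* By Lemma 2.2, $\sum_t\beta^tD_t(j,k)\ge-\varepsilon$. If $\tau\ge n$ and a challenger is selected in round $t$, then $N_{1,t}\ge n$. So for every challenger $j$,
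$$D_t(j,k)-\bar D_t(j,k)\le\Pr(\tau<n)+\tfrac12g(1-\beta)\Pr(\tau_j\le t).$$
We have $\sum_t\beta^t\Pr(\tau_j\le t)=m_j/(1-\beta)$. Proposition 2.3 now gives
$$V^\pi_\beta(j,k)\ge-\varepsilon-\frac{\varepsilon(1+1/d)^n}{1-\beta}-\frac g2m_j.\tag{2}$$

*Step 2: deleting challengers.* For a set $E$ of challengers, let $\zeta_E:=\sum_{k\ge2,\,k\notin E}m_k$. Let $\pi^E$ follow $\pi$ until the first round $\tau'$ in which $\pi$ calls for a challenger outside $E$. From that round on, it selects model 1. Since $\mathbb E\beta^{\tau'}\le\zeta_E$, every $j\in E$ satisfies
$$V^{\pi^E}_\beta(j,k)\ge V^\pi_\beta(j,k)-\frac{\zeta_E}{1-\beta},\qquad \mathbb E_{\pi^E}\beta^{\tau_j}\ge m_j-\zeta_E.$$
Together with (2), this yields a constant $C_1\ge1$, depending only on $\beta,g,n,d$, such that
$$V^{\pi^E}_\beta(j,k)+g\,\mathbb E_{\pi^E}\beta^{\tau_j}\ge\frac g2\big(m_j-C_1(\varepsilon+\zeta_E)\big).$$

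Call $E$ *stable* if $m_j>C_1(\varepsilon+\zeta_E)$ for all $j\in E$. If $E$ is stable, Lemma C.2 shows that the frozen version of $\pi^E$ is $\beta'$-viable. The constraints of challengers outside $E$ hold trivially, since they are never selected. The frozen policy selects each $j\in E$ with positive probability, because $m_j>\zeta_E$. By the choice of $\beta'$, no stable set contains $i$.

*Step 3: finding a stable set.* Start with all challengers, so that $\zeta_E=0$. While some $j\in E$ has $m_j\le C_1(\varepsilon+\zeta_E)$, remove it. Each removal multiplies $\varepsilon+\zeta_E$ by at most $1+C_1$. The final set, possibly empty, is stable and so excludes $i$. Therefore $m_i\le\zeta_E\le(1+C_1)^K\varepsilon$. ∎

### C.3 Proof of Theorem 3.2(b)

The regret divided by $T$ equals $\int_0^1\mathbb E[\theta^*-q_{I_t,t}]\,dx+o(1)$, where $t=\lfloor xT\rfloor$.

*Lower bound.* If $\lambda_ix<\kappa$, apply part (a) with $\lambda\in(\lambda_i,\kappa/x)$. It gives $\Pr(I_t=i)\to0$, uniformly over mechanisms. So for all but finitely many $x$,
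$$\mathbb Eq_{I_t,t}\le\mathbb E\max\{\theta_i:\lambda_ix>\kappa\}+o(1).$$
Fatou's lemma gives the lower bound.

*Subsidy of SEED.* Fix $i\in J$, a challenger $j$, and $k\ne j$. In role $(i,s)$, the pilot receives the observations it would receive if launched at time 0. The incumbent's actual quality is at most $\theta_1$. Hence, for $t\le t_i$, the roles $(i,\cdot)$ contribute to $D_t(j,k)$ at least
$$\psi(1-\beta_i)\beta_i^{t_i-t}\sum_{u\le t}\beta_i^u\bar D^{\pi_i}_u(j,k)\ \ge\ -\beta_i^{t_i}\ \ge\ -e^{-(1+\xi)\kappa T}.\tag{3}$$
The first inequality holds because the full series is nonnegative and its tail is at most $\beta_i^{t+1}/(1-\beta_i)$.

After round $t_i$ the recommendation is frozen, so the bound in (3) persists. For $j=i$, it improves by $\gamma$ times the probability that the role is some $(i,s)$ and $i$ is first selected in round $t_i$. This improvement equals
$$\gamma\psi(1-\beta_i)\,\mathbb E_{\pi_i}\big[\beta_i^{\tau_i}\mathbf 1\{\tau_i\le t_i\}\big],$$
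which is at least $v_i$ for large $T$. It therefore covers the main role's exploration of $i$, which starts after round $t_i$ and contributes at least $-v_i$. Greedy recommendations contribute nonnegatively. Thus $D_t(j,k)\ge-Ke^{-(1+\xi)\kappa T}$ for all challengers $j$.

For $k\ne1$, the reserve contributes at least $\xi d$ to $D_t(1,k)$. The pilots contribute at least $-K\psi=-\xi d$, and the main role contributes nonnegatively. By Lemma 2.2, the subsidy is at most $K^2Te^{-(1+\xi)\kappa T}$. This is below $e^{-\kappa T}$ for large $T$.

*Reward of SEED.* Fix $x\in(0,1)$, and let $A:=\{i:\lambda_ix>(1+\xi)^2\kappa\}$. Consider the main role at round $t=\lfloor xT\rfloor$. Model 1 has been selected in the first $\Omega(T)$ rounds. Every other $i\in A$ has been explored with probability $v_i$ in each of $\Omega(T)$ rounds.

So for any fixed $n$, all models in $A$ have at least $n$ observations with probability tending to one. On that event, the model in $A$ with the largest $\hat\theta_i(n)$ has current quality at least
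$$\theta_A-2\max_i|\hat\theta_i(n)-\theta_i|-B(n+1)^{-a}.$$
The greedy model is at least as good in expectation. Round $t$ is a greedy round of the main role with probability at least $1-3\xi$. Letting $T\to\infty$ and then $n\to\infty$ gives $\liminf_T\mathbb Eq_{I_t,t}\ge\mathbb E\theta_A-3\xi$. Integrate over $x$ using Fatou's lemma, and let $\xi\to0$. ∎

### C.4 Proof of Theorem 3.3

We first prove a standard index inequality (cf. Weber, 1992). Under independence, every policy satisfies
$$\sum_t\beta^t\,\mathbb E\big[(q_{i,t}-\nu_i(\beta))\mathbf 1\{I_t=i\}\big]\le0.\tag{4}$$
Condition on the policy's randomness and on the curves and noise of all other models. This leaves the law of model $i$ unchanged. Let $s_n$ be the round of its $(n+1)$-th selection, possibly infinite. The sequence $\beta^{s_n-n}$ is nonincreasing, and its $n$-th term is determined by $y_{i,0},\dots,y_{i,n-1}$. Thus $\varsigma_u:=\inf\{n:\beta^{s_n-n}\le u\}$ is a stopping time, and
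$$\beta^{s_n}=\beta^n\int_0^1\mathbf 1\{n<\varsigma_u\}\,du.$$
The definition of the index gives $\mathbb E\sum_{n<\varsigma_u}\beta^n(r_i(n)-\nu_i(\beta))\le0$. Integrating over $u$ proves (4).

Suppose a $\beta$-viable policy selects $i$ with positive probability. For every $\beta'\in(\beta,1)$, Lemma C.2 gives a policy with $V_{\beta'}(i,1)>0$. Since $\theta_1\ge h$, inequality (4) forces $\nu_i(\beta')>h$. Hence $\lambda_i$ is at most the stated supremum.

Conversely, suppose $h<h'<\nu_i(\beta)$. Choose $\varsigma\ge1$ with $\mathbb E\sum_{k<\varsigma}\beta^k(r_i(k)-h')\ge0$. The posterior mean of $\theta_1$ converges to $\theta_1$ in $L^2$. So for some $n$, the event $F$ that this mean is at most $h'$ after $n$ observations has positive probability.

Select model 1 for $n$ rounds. On $F$, select $i$ for the next $\varsigma$ rounds. Select model 1 at all other times. Independence and $\mathbb E[\theta_1\mid F]\le h'$ give $V_\beta(i,1)\ge0$. Unused challengers have quality below $\theta_1$, so the policy is $\beta$-viable. ∎

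## D Proofs for Section 4

### D.1 Proof of Lemma 4.1

Start with $A=[K]$. Call $i\in A\setminus A'$ *weak* if it violates (1). Suppose there are $k\ge1$ weak models. The events $\{\theta_i>\theta_{A\setminus\{i\}}\}$ are disjoint, so some weak $i$ has such an event of probability at most $1/k$. Remove this model. Then $\mathbb E\theta_A$ decreases by
$$\mathbb E(\theta_i-\theta_{A\setminus\{i\}})_+\le2\delta/K+5\delta/k.$$
A removal can only increase the left side of (1) for the remaining models. The number of weak models therefore strictly decreases. Repeating until none is left loses at most $2\delta+5\delta H_K$. ∎

### D.2 Proof of Theorem 4.2

Let $\mathcal G$ be the event that $|\hat\theta_i(k)-\theta_i|\le w(k)$ for all $i$ and all $1\le k\le T$. The bias of $\hat\theta_i(k)$ is at most $2Bk^{-a}$. By a union bound, all noise averages have magnitude at most $2\sigma\sqrt{\log(2KT)/k}$, except with probability $\phi:=1/(2KT)$. Hence $\Pr(\mathcal G^c)\le\phi$.

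We also have $\theta_i-r_i(k)\le w(k)$ and $w(2^s)\le\delta_s$. Since $\delta_S\ge(2T)^{-1/2}\ge1/T$, we have $\phi\le\delta_s/(2K)$ for all $s$.

On $\mathcal G$, the elimination rule in a stage-$s$ audit has three consequences.

- A model attaining $\theta_{A_s}$ is never dropped.
- A survivor of $k$ sweeps has plateau at least $\theta_{A_s}-5w(k)$ and current quality at least $\theta_{A_s}-6w(k)$. For $k=0$ this holds because $w(0)\ge1$.
- A model dropped after sweep $k$ has plateau below $\theta_{A_s}-w(k)$.

In Steps 1–3, condition on $Z$, $U$ and all blocks and offsets. These are independent of the curves and the noise.

*Step 1: the cost of an audit.* In the round assigned to $i$ in sweep $k+1$, Lemma 4.1 gives
$$\mathbb E\big[(\theta^*-q_{i,t})\mathbf 1\{i\text{ survives}\}\big]\le(3+5H_K)\delta_s+6w(k).\tag{5}$$
Since $\sum_{k<2^s}w(k)\le2\cdot2^s\delta_s$, the right sides sum over $k<2^s$ to at most $Q2^s\delta_s$.

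*Step 2: quality after an audit.* In any round after a completed stage-$z$ audit, the greedy model is at least as good in expectation as a final survivor of that audit. Its expected gap to $\theta^*$ is thus at most $(2+5H_K)\delta_z+6\delta_z+\phi\le Q\delta_z$. The bound $Q\delta_0\ge1$ applies without any audit.

*Step 3: surplus after an audit.* Suppose round $t$ lies outside all audits, and the latest audit belongs to stage $z\ge1$. We claim that, for $i\in A_z\setminus A_{z-1}$ and $j\ne i$,
$$\mathbb E\big[(q_{i,t}-q_{j,t})\mathbf 1\{I_t=i\}\big]\ge\delta_z/K.\tag{6}$$
Models outside $A_z$ are unused, and $1\in A_z\setminus\{i\}$. So $\max_{k\ne i}q_{k,t}\le\theta':=\theta_{A_z\setminus\{i\}}$. Let $X_k$ be the platform's posterior mean of $q_{k,t}$. Let $F$ be the event, known to the platform, that $i$ was the only final survivor. The recommendation is greedy, so by Jensen's inequality the left side of (6) is at least
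$$\mathbb E\big(X_i-\max_{k\ne i}X_k\big)_+\ge\mathbb E\big[(X_i-\max_{k\ne i}X_k)\mathbf 1_F\big]\ge\mathbb E\big[(q_{i,t}-\theta')\mathbf 1_F\big].$$

On $\mathcal G\cap F$, we have $q_{i,t}-\theta'\ge\theta_i-w(2^z)-\theta'\ge0$. On $\mathcal G\setminus F$, another model survived, so $\theta_i-\theta'\le5\delta_z$. Thus, on $\mathcal G$,
$$(q_{i,t}-\theta')\mathbf 1_F\ge(\theta_i-\theta'-5\delta_z)_+.$$
By (1), the expectation is at least $2\delta_z/K-2\phi\ge\delta_z/K$. This proves (6).

If no audit has begun and $t\ge1$, model 1 is recommended and exceeds every other model by at least $\gamma$.

*Step 4: incentives.* Remove the conditioning. Fix a round $t$ in block $\ell$ of stage $s$, and models $i\in A_s$ and $j\ne i$. No model outside $A_s$ is recommended. Let $\rho_s$ be the probability that the stage-$s$ audit is not skipped.

For each sweep, at most one offset places the round assigned to $i$ at time $t$. By (5) and $q_{j,t}\le\theta^*$, recommendations of $i$ as a survivor contribute to $D_t(i,j)$ at least
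$$-\rho_sp_\ell\frac{Q2^s\delta_s}{MK2^s}=-\rho_sp_\ell\frac{Q\delta_s}{MK}.\tag{7}$$
All other recommendations are greedy and contribute nonnegatively. We cover (7) in three cases.

- *$i\in A_s\setminus A_{s-1}$ and $\ell\ge1$.* The audit was completed in an earlier block with probability $\rho_s\sum_{\ell'<\ell}p_{\ell'}=\rho_sp_\ell$. By (6), this contributes at least $\rho_sp_\ell\delta_s/K$.
- *$i\in A_z\setminus A_{z-1}$ with $1\le z<s$.* On the event $\{Z=z,\ U\le\delta_s/\delta_z\}$, audit $z$ was run and audits $z+1,\dots,s$ are skipped. By (6), this contributes at least $\delta_s/((S+1)K)$.
- *$i=1$.* On the event $\{Z=0,\ U\le\delta_s/W\}$, no audit has begun. This contributes at least $\gamma\delta_s/((S+1)W)$.

In each case $D_t(i,j)\ge0$, by the choice of $M$. A payment therefore occurs only when a model in $A_s\setminus A_{s-1}$ is recommended in block 0 of stage $s$. This requires the audit to have been placed in block 0. Over all stages, that has probability at most $S2^{-\Lambda}\le\varepsilon/T$. Each payment is at most 1, so the subsidy is at most $\varepsilon$.

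*Step 5: regret.* Let $z$ be the stage of the last audit before stage $s$, with $z=0$ if there is none. Then $z=s-1$ unless that audit was skipped, in which case $z=Z$. Hence
$$\mathbb E\delta_z\le\delta_{s-1}+\sum_{u<s-1}\frac{\delta_{s-1}}{(S+1)\delta_u}\,\delta_u\le2\delta_{s-1}\le3\delta_s.$$
Gaps to $\theta^*$ are nonnegative. So by Step 2, greedy recommendations contribute at most $3Q\delta_s$ to $\mathbb E[\theta^*-q_{I_t,t}]$ in any round of stage $s$. Summing the calculation behind (7) over $i$, survivor recommendations contribute at most $Q\delta_s$.

Let $\Gamma:=(M+1)(\Lambda+1)K$. A round $t$ of stage $s$ satisfies $1\le t\le\Gamma2^{s+1}$, so $\delta_s\le W(2\Gamma/t)^a$. The regret is therefore at most
$$1+4QW\sum_{t=1}^T(2\Gamma/t)^a\le1+8QW(2\Gamma)^aT^{1-a}.\qquad∎$$

### D.3 Proof of Theorem 4.3

Put $L:=\log(1/\varepsilon)$ and $\beta:=1-L/(4T)$, so that $\beta^{-T}\le e^{L/2}$.

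*A common bound.* Let $1/T\le\Delta\le(c_2-c_1)/3$ and $h:=1-\Delta$. Give the incumbent the known curve $h-c_1e^{-\alpha n}$. Give every challenger the baseline $1-c_2$, so that $d\ge2(c_2-c_1)/3$. Suppose the challengers are independent and satisfy
$$\nu_j(\beta)\le h-\Delta.\tag{8}$$
For $n_0:=\lceil\log(2T)/\alpha\rceil$, we have $r_1(n_0)\ge h-\Delta/2$. Lemma 2.2 and (4) give, for each challenger $j$,
$$\varepsilon\ge-\sum_{t<T}\beta^tD_t(j,1)\ge\frac\Delta2\sum_{t<T}\beta^t\Pr(I_t=j)-\frac{\Pr(\tau<n_0)}{1-\beta}.$$
By Proposition 2.3, $\Pr(\tau<n_0)\le\varepsilon T^{O(1)}$. Since $K\le T$, it follows that $\Pr(I_t\ne1)\le T^{O(1)}e^{-L/2}$ for all $t<T$. This is at most $1/T$ when $C$ is large. So every mechanism with subsidy at most $\varepsilon$ has expected total reward at most $Th+1$.

*Part 1.* Set
$$\Delta:=\min\Big\{\frac{c_2-c_1}3,\frac\sigma5\Big\}\sqrt{KL/T},\qquad p:=\frac1{8K}.$$
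Each challenger is independently *good*, with $c=c_2$, with probability $p$. Otherwise it is *bad*, with $c=c_2-3\Delta$. The two plateaus are $h+\Delta$ and $h-2\Delta$. Let $P_1$ and $P_0$ be the corresponding laws of its observations. Each observation has Kullback–Leibler divergence at most $9\Delta^2/(2\sigma^2)\le K(1-\beta)$.

Fix a stopping time $\varsigma$. The event $\{\varsigma>n\}$ is determined by the observations stopped at $\varsigma\wedge n$. For any event $F$ and laws $P,P'$, the Hellinger bound gives $(\sqrt{P'(F)}-\sqrt{P(F)})^2\le\mathrm{KL}(P\|P')$. Applying this and the chain rule to the stopped observations yields
$$P_1(\varsigma>n)\le2P_0(\varsigma>n)+2K(1-\beta)\sum_{k<n}P_0(\varsigma>k).$$
Write $u_b:=\sum_n\beta^nP_b(\varsigma>n)$. Summing with weights $\beta^n$ gives $u_1\le2(1+K)u_0\le3Ku_0$. Consequently,
$$\mathbb E\sum_{n<\varsigma}\beta^n\big(r_j(n)-h+\Delta\big)\le2\Delta pu_1-\Delta(1-p)u_0\le0.$$
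This proves (8).

Some challenger is good with probability $1-(1-p)^{K-1}\ge1-e^{-1/16}\ge1/17$. The expected benchmark is thus at least $Th+T\Delta/17-1/(1-e^{-\alpha})$. The regret is at least $T\Delta/17-O(1)=\Omega(\sqrt{KTL})$.

*Part 2.* Give every challenger the known curve $1-c_2(n+1)^{-a}$, and set $\Delta:=(c_2-c_1)(1-\beta)^a/3$. By Jensen's inequality,
$$\nu_j(\beta)=1-c_2(1-\beta)\sum_n\beta^n(n+1)^{-a}\le1-c_2(1-\beta)^a\le h-\Delta.$$
So (8) holds. The benchmark is at least $T-2T^{1-a}$, and the regret is at least $T\Delta-2T^{1-a}-1$. Since $L\ge C\log T$, this is $\Omega(L^aT^{1-a})$ for large $C$. ∎
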